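# Identification of Switched Linear Systems: Lower Bounds for Excitation Tests on a Few Subsystems at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mu, Chen, Cheng and Bai showed that $((n-1)S^2+(n+1)S)/2$ noise-free samples can be persistently exciting for a switched linear system with $S$ subsystems of dimension $n$. Their condition examines the regressors of one subsystem at a time. We ask how many samples can be saved by examining $c$ subsystems at a time. We allow every such test that uses only the regressors and the switching sequence, accepts almost all regressors, and guarantees uniqueness whenever no sample fits two true subsystems.

For $n\ge2$ we prove that their number is exactly optimal when $c=1$. Quadratic growth in $S$ is unavoidable precisely when $c\le n$, and we find the leading coefficient. The main result is that every test, for any $c\le S$, needs at least $nS(S/c)^{1-1/n}/1600$ samples. The exponent $2-1/n$ of $S$ is the exact infimum over fixed $c$, and $O(nS)$ samples suffice only if a constant fraction of the subsystems is examined jointly.

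***Keywords:*** Switched linear systems, Persistence of excitation, Sample size, Lower bounds.

## 1 Introduction

A switched linear (SL) system generates each output from one of several linear models, and the active model is not observed [1]. For a single linear model, one nonsingular Gram matrix certifies that the parameters can be recovered. For several models, samples from different subsystems may be regrouped into a false model that fits equally well. A persistence of excitation (PE) condition has to exclude every such regrouping. This paper studies the price of doing so by tests that each involve only a few subsystems.

### 1.1 Problem Statement

Let $n\ge2$ and let the number $S$ of subsystems be known. The data satisfy

$$y_k=x_k^T\theta^*_{\zeta_k^*},\qquad k=1,\dots,N, \tag{1}$$

with regressors $x_k\in\mathbb R^n$, distinct parameters $\theta_1^*,\dots,\theta_S^*\in\mathbb R^n$, and switching sequence $\zeta_k^*\in\{1,\dots,S\}$. Write $N_s$ for the number of samples from subsystem $s$. For a set $A$ of subsystems, write $X_A=(x_k:\zeta_k^*\in A)$.

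A *solution* consists of vectors $\theta_1,\dots,\theta_S$ and labels $\zeta_k$ with $y_k=x_k^T\theta_{\zeta_k}$ for all $k$. Following [2], the data are *PE* if the true solution is the only one, apart from renaming the subsystems. Also as in [2], we assume that the parameters are *separated*:

$$x_k^T(\theta_i^*-\theta_j^*)\ne0\qquad\text{for all }k\text{ and all }i\ne j. \tag{2}$$

Without (2), some label is ambiguous even when the parameters are known. We seek conditions on the regressors and the switching sequence that guarantee PE for all separated parameters.

### 1.2 Existing conditions and related results

The relevant work falls into four groups.

1) *Conditions on individual subsystems.* Mu, Chen, Cheng and Bai [2] order the subsystems so that, whenever the regressors of the $s$-th are split into $s$ parts, one part spans $\mathbb R^n$. This takes
$$\frac{(n-1)S^2+(n+1)S}{2} \tag{3}$$
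samples. They suggest that the condition is close to tight, but give no lower bound for other conditions. Hennig [3] used a related hyperplane covering condition for clusterwise regression.

2) *Other conditions for SL systems.* Bako's conditions [4, 5] take $nS^2$ samples in general position. Vidal's algebraic condition [6], which also involves the outputs, takes $\binom{n+S}{n}-1$. Zheng and Ye [7] give a condition under a minimum dwell time.

3) *Generic uniqueness.* In unlabeled sensing and related inverse problems, about twice as many generic measurements as unknowns give uniqueness [8, 9, 10]. Those results impose genericity on the whole design jointly. Our linear algebra comes from generic rigidity, namely Tay's work on body-bar frameworks [11] and Whiteley's on parallel redrawings [12].

4) *Small dense subgraphs.* Janzer, Sudakov and Tomon [13], following Jiang and Newman [14], bounded the size of the smallest subgraph of prescribed average degree in a dense graph. See [15] for the minimum degree version. For average degree $2n$, the exponent $2-1/n$ already occurs in these works. We show that a problem of this kind governs PE. It requires multigraphs and a slightly different edge count, and we obtain constants independent of $n$.

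### 1.3 Contributions

Let $M_c(n,S)$ be the least number of samples for which PE can be guaranteed by a test on $c$ subsystems at a time. Definition 1 makes this precise. Such tests accept almost all regressors and do not use the outputs. For $n\ge2$ and $1\le c\le S$ we prove the following.

- $M_1(n,S)$ equals (3). Thus no test on individual subsystems saves even one sample over [2] (Theorem 2).
- For fixed $2\le c\le n$, we have $M_c(n,S)=(\tfrac12\lfloor n/c\rfloor+o(1))S^2$ as $S\to\infty$ (Theorem 3). Subquadratic growth begins at $c=n+1$ (Theorem 5).
- For every $c$, our main lower bound (Theorem 4) gives
$$M_c(n,S)\ge \frac{nS}{1600}\Big(\frac Sc\Big)^{1-1/n}.$$
- This bound is sharp up to an absolute constant when $n<c\le S\le 2^{n^2}c$. For fixed $n$, the exponent $2-1/n$ is approached by tests with large fixed $c$ (Corollary 2).

Section 2 reduces the problem to counting edges in multigraphs. Section 3 proves the lower bounds, and Section 4 gives tests that approach them. Section 5 discusses the scope of the results.

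## 2 Persistence of Excitation

**Definition 1.** Fix a switching sequence and $1\le c\le S$. A *test of order $c$* assigns a Lebesgue null set $Z_A$ to each set $A$ of at most $c$ subsystems. The regressors *pass* if $X_A\notin Z_A$ for every such $A$. The test is *valid* if the data (1) are PE whenever the regressors pass and (2) holds. We denote by $M_c(n,S)$ the least length of a switching sequence that admits a valid test of order $c$.

The sets $Z_A$ may depend on the whole switching sequence, and there is no computational restriction on them.

**Remark 1.** The definition covers rank conditions. Suppose a matrix depends polynomially on $X_A$. A lower bound on its rank either never holds or fails only on a null set. Any satisfiable combination of finitely many such requirements by "and" and "or" is implied by the conjunction of the satisfiable ones. So if the combination is sufficient for PE, and each matrix involves at most $c$ subsystems, then a valid test of order $c$ exists.

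In this sense the condition of [2] has order one. Requiring every $n$ regressors to be linearly independent has order at most $n$.

**Example 1.** Let $n=2$ and $S=3$, and give each subsystem the regressors $(1,0)^T$, $(0,1)^T$ and $(1,1)^T$. Take
$$\theta_1^*=(0,1)^T,\qquad\theta_2^*=(1,-1)^T,\qquad\theta_3^*=(-1,0)^T.$$
At each regressor the three outputs are $-1,0,1$ in some order, so (2) holds. Any two subsystems, viewed as a system with $S=2$, satisfy the condition of [2]. Nevertheless $-\theta_1^*,-\theta_2^*,-\theta_3^*$ fit all nine samples. Our lower bounds construct larger ambiguities that are invisible on any $c$ subsystems.

### 2.1 A Necessary and Sufficient Condition

All multigraphs below are loopless. We write $e(U)$ for the number of edges inside a vertex set $U$, and $e(A,B)$ for the number between $A$ and $B$.

Let $T$ be a nonempty set of subsystems. A *pattern* on $T$ is a bipartite multigraph with left vertex set $T$ and $|T|$ right vertices. It has one edge at $s\in T$ for each sample of subsystem $s$. The right vertices represent false subsystems, and each edge records where a sample is reassigned.

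A bipartite multigraph is *$c$-sparse* if

$$e(A,B)<n(|A|+|B|-1) \tag{4}$$

for all nonempty left sets $A$ with $|A|\le c$ and all nonempty right sets $B$. In particular, its edge multiplicities are less than $n$. Deleting edges preserves $c$-sparsity.

If (4) fails, a violating pair with $|A|+|B|$ minimum satisfies

$$|B|\le nc. \tag{5}$$

Indeed, if $|B|>nc$, minimality forces every vertex of $B$ to have at least $n+1$ edges to $A$. Any $nc$ of these vertices would then already violate (4).

Given a multigraph $H$ with a vector $x_k\in\mathbb R^n$ on each edge, let $R_H(x)$ be the matrix of the linear system

$$x_k^T(\vartheta_u-\vartheta_{u'})=0\qquad\text{for each edge }k=uu'.$$

There is one unknown $\vartheta_u\in\mathbb R^n$ per vertex. The next two lemmas adapt the arguments of [11, 12].

**Lemma 1.** *If $e(U)\le n(|U|-1)$ for every nonempty vertex set $U$ of $H$, then $R_H(x)$ has independent rows for almost every $x$.*

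*Proof:* By the theorem of Nash-Williams [16], this edge count is equivalent to the existence of a partition of the edges into $n$ forests. Give the edges of the $i$-th forest the $i$-th unit vector. Then $R_H$ is block diagonal, and its blocks are signed incidence matrices of forests. Its rows are therefore independent. Hence some minor using all rows is a nonzero polynomial in $x$. ∎

**Lemma 2.** *Suppose $e(U)<n(|U|-1)$ whenever $|U|\ge2$. Take independent standard Gaussian vectors $\vartheta_u$ and $g_k$ for the vertices and edges of $H$. For $k=uu'$ put*

$$\Delta_k=\vartheta_u-\vartheta_{u'},\qquad x_k=\|\Delta_k\|^2g_k-(\Delta_k^Tg_k)\Delta_k. \tag{6}$$

*Then $x_k^T\Delta_k=0$ for all $k$, and $(x_k)$ has a joint Lebesgue density.*

*Proof:* Orthogonality is immediate. Adding a parallel copy of any edge $k$ gives a multigraph to which Lemma 1 applies. By Fubini's theorem, for almost every $x$ the added row can be chosen outside the row space of $R_H(x)$. Thus $\Delta_k$ is not identically zero on $\ker R_H(x)$.

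A real vector space is not a finite union of proper subspaces. So for almost every $x$ there is $\vartheta\in\ker R_H(x)$ with all $\Delta_k\neq0$. The choice $g_k=x_k/\|\Delta_k\|^2$ then reproduces $x$ in (6).

The image of the polynomial map $(\vartheta,g)\mapsto x$ therefore has full measure. By Sard's theorem its Jacobian has full row rank somewhere, and hence almost everywhere. Near each such point the map is a projection in suitable smooth coordinates. It follows that preimages of null sets are null. ∎

**Theorem 1.** *A switching sequence admits a valid test of order $c$ if and only if it has no $c$-sparse pattern. In that case the test can be taken to require that finitely many determinants be nonzero, each involving at most $n(n+1)c$ regressors.*

*Proof:* Suppose first that there is a $c$-sparse pattern on $T$. Generate its regressors by (6), and set $\theta_s^*=\vartheta_s$ for $s\in T$. Let all remaining parameters and regressors be independent standard Gaussian vectors.

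For $|A|\le c$, Lemma 2 applies to the subgraph induced by $A\cap T$ and the right vertices. Hence $X_A$ has a density, and any given test of order $c$ is passed almost surely.

Condition (2) also holds almost surely. This is clear for regressors outside the pattern. For an edge $k=sj$, condition on all parameters and vertex vectors. Then $x_k$ is a nondegenerate Gaussian vector in $(\theta_s^*-\vartheta_j)^\perp$. Since $n\ge2$, the normal $\theta_s^*-\vartheta_j$ is almost surely parallel to no difference of two true parameters.

Now replace the parameters indexed by $T$ with the vectors $\vartheta_j$ of the right vertices, and reassign their samples along the edges. This is a solution. Almost surely no $\vartheta_j$ is a true parameter, so the test is not valid.

Conversely, suppose that no pattern is $c$-sparse. In each pattern choose a violating pair with $|A|+|B|$ minimum, and retain exactly $n(|A|+|B|-1)$ of its edges. By minimality, the resulting multigraph $H$ satisfies the hypothesis of Lemma 1. Choose a minor of $R_H$ that uses all rows and is not identically zero.

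The test requires all these finitely many minors to be nonzero. It has order $c$, and (5) bounds the number of regressors in each minor. When it is passed, each $\ker R_H(x)$ has dimension $n$. The kernel therefore consists of the assignments that are constant on the vertices of $H$.

Assume that the test is passed and (2) holds. Let $(\theta,\zeta)$ be a solution, and let $T$ be the set of $s$ for which $\theta_s^*$ does not occur among the $\theta_j$. For each $s\notin T$, discard one index $j$ with $\theta_j=\theta_s^*$. Exactly $|T|$ indices remain. By (2), every sample from a subsystem in $T$ is assigned to a remaining index.

If $T$ is nonempty, these assignments form a pattern. Placing $\theta_s^*$ on the left and $\theta_j$ on the right gives an element of the kernel for its subgraph $H$. Hence $\theta_s^*=\theta_j$ for some $s\in T$, a contradiction. So $\theta$ is a permutation of $\theta^*$, and (2) determines the labels. ∎

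For fixed $n$ and $c$, this test has only polynomially many distinct determinants as a function of $N$.

### 2.2 An Interpretation for Gaussian Regressors

The threshold $M_c$ can also be described without mentioning tests. Call a law of the regressors *$c$-wise white* if the regressors of any $c$ subsystems are jointly independent standard Gaussian vectors.

**Corollary 1.** *A switching sequence admits a valid test of order $c$ if and only if, under every $c$-wise white law, the regressors almost surely give PE data for all separated parameters.*

*Proof:* A $c$-wise white law passes every test of order $c$ almost surely, which proves one direction.

If there is no valid test, let $\nu$ be the law of the ambiguous regressors constructed in Theorem 1. Let $\mathbb G$ be the standard Gaussian law. For $|A|\le c$, the law of $X_A$ under $\nu$ has a density relative to its law under $\mathbb G$. Condition $\nu$ on all these densities being at most a large constant. This gives a law $\nu'$ with bounded marginal densities $\psi_A$, where $\psi_\emptyset=1$. Put

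$$\psi=\sum_{|A|\le c}\ \sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\psi_{A'}(X_{A'}).$$

The inner sum integrates to zero over the regressors of any $s\in A$. Möbius inversion therefore gives $\mathbb E_{\mathbb G}[\psi\mid X_D]=\psi_D$ for $|D|\le c$. For small $\epsilon>0$, the measure $\epsilon\nu'+(1-\epsilon\psi)\mathbb G$ is thus a $c$-wise white probability law. It produces ambiguous regressors with probability at least $\epsilon$. ∎

Correcting low-order marginals in this way is a standard device in limited independence; compare [17].

## 3 Minimum Numbers of Samples

In the lower bounds we consider a switching sequence with a valid test of order $c$, numbered so that $N_1\le\dots\le N_S$. Theorem 1 and edge deletion give the following rule.

> **(R)** If some $c$-sparse multigraph has $t\le S$ vertices on each side and all left degrees at least $d$, then $N_t>d$.

Taking $t=1$ and $d=n-1$ shows that every $N_s\ge n$.

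### 3.1 Tests of Low Order

Put $f_t=1+\lceil (t-1)/c\rceil$ and $F_c(S)=\sum_{t=1}^Sf_t$. For $c\le S$ we have $F_c(S)\le3S^2/c$.

**Theorem 2.** *Let $1\le c\le S$. Then $M_c(n,S)\le nF_c(S)$. If $c<n$, then*

$$M_c(n,S)\ge(n-c)F_c(S)+\lceil S/c\rceil .$$

*For $c=1$ this lower bound is attained and equals (3).*

*Proof:* For $1\le a\le\min(c,t)$ we have

$$f_{t-a+1}+\dots+f_t\le t+a-1, \tag{7}$$

with equality for $a=\min(c,t)$. The equality is direct for $t\le c$, and then follows by induction from $f_{t+c}=f_t+1$. The inequality follows because every term is at least one.

For the upper bound take $N_s=nf_s$. In a pattern on a set of size $t$, let $A$ consist of its $a=\min(c,t)$ largest elements, and let $B$ be the whole right side. Equality in (7) gives $e(A,B)\ge n(a+t-1)$. So no pattern is $c$-sparse.

For the lower bound, we claim that for each $t$ there is $1\le a\le\min(c,t)$ with

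$$N_{t-a+1}+\dots+N_t\ge(n-c)(t+a-1)+1. \tag{8}$$

Suppose not. Join each $s\le t$ to each of $t$ right vertices by $\lceil N_s/t\rceil$ edges. For $|A|=a\le c$ and $|B|=b\le t$,

$$e(A,B)<b\Big(\frac{(n-c)(t+a-1)}t+a\Big)\le(n-c)(a+b-1)+cb\le n(a+b-1).$$

Deleting surplus edges gives a $c$-sparse pattern, contrary to Theorem 1.

Starting at $t=S$, apply (8) repeatedly to cut $\{1,\dots,S\}$ into at least $\lceil S/c\rceil$ consecutive blocks. Summing over the blocks and using (7) proves the bound.

Finally, $F_1(S)=S(S+1)/2$, so the bound for $c=1$ is (3). It is attained by the sizes $N_s=(n-1)s+1$ of [2], since every pattern then contains $n$ parallel edges. ∎

Theorem 2 determines $M_c$ asymptotically when $n/c\to\infty$. The next result does so for fixed $n$ and many subsystems.

**Theorem 3.** *Let $2\le c\le\min(n,S)$ and $\mu=\lfloor n/c\rfloor$. Then*

$$M_c(n,S)\ge\frac{\mu S(S+1)}2+S.$$

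*For fixed $n$ and $c$, we have $M_c(n,S)=(\mu/2+o(1))S^2$ as $S\to\infty$.*

*Proof:* The complete bipartite multigraph with multiplicity $\mu$ is $c$-sparse. Indeed $\mu ab\le nb<n(a+b-1)$ for $2\le a\le c$, and $\mu b<nb$ for $a=1$. Rule (R) gives $N_t\ge\mu t+1$, and summing proves the lower bound.

For the upper bound we use the double count of Kővári, Sós and Turán [18]. Fix $0<\epsilon<1$ and put

$$L=\lceil cn/\epsilon\rceil,\qquad t_0=nc\binom Lc,\qquad N_s=\lceil(\mu+\epsilon)s\rceil+nt_0 .$$

Suppose there is a $c$-sparse pattern on a set $T$ of size $t$. Its left degrees are less than $nt$, so $t>t_0\ge L$. Since $\mu+\epsilon\le n$, each of the $L$ largest elements of $T$ has degree at least $(\mu+\epsilon)t$.

Call a pair of vertices *heavy* if its multiplicity exceeds $\mu$. Each of these $L$ elements lies in at least $\epsilon t/n$ heavy pairs. Let $\delta_j$ count the heavy pairs between them and the right vertex $j$. Then $\sum_j\delta_j\ge ct$, and

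$$\sum_j\binom{\delta_j}c\ge\sum_j(\delta_j-c+1)\ge t.$$

So some $c$ left vertices have $b\ge t/\binom Lc\ge nc$ common heavy neighbours. Together they span at least $c(\mu+1)b\ge(n+1)b\ge n(b+c)$ edges, contradicting (4). Hence $M_c\le(\mu+\epsilon)S^2/2+O(S)$ for each $\epsilon$. ∎

### 3.2 Tests of Arbitrary Order

For $c>n$, large complete bipartite graphs are no longer $c$-sparse. We use random patterns instead, adapting the deletion method in [13, Propositions 1.1 and 1.3].

**Theorem 4.** *For all $n\ge2$ and $1\le c\le S$,*

$$M_c(n,S)\ge\frac{nS}{1600}\Big(\frac Sc\Big)^{1-\frac1n+\frac1{3n^2c}} .$$

*Proof:* Let $\beta=\frac1n-\frac1{3n^2c}$. Fix $c\le t\le S$ and put

$$d=\Big\lfloor\frac n{400}\Big(\frac tc\Big)^{1-\beta}\Big\rfloor .$$

We construct a $c$-sparse multigraph with $t$ vertices on each side and left degrees at least $d/2$. This is trivial if $d=0$, so assume $d\ge1$.

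Take $2t$ left vertices and $t$ right vertices. Give each left vertex $d$ edges, with independent uniformly distributed right ends. Call an edge *bad* if it joins $A$ to $B$ for some pair violating (4) with $|A|\le c$ and $|B|\le nc$. By (5), deleting all bad edges leaves a $c$-sparse multigraph.

Fix an edge and condition on its right end. Let $A,B$ contain its ends and have sizes $a\le c$ and $b\le nc$. Put

$$v=a+b,\qquad z=\min(a,b),\qquad m=n(v-1)-1 .$$

We will use

$$m\ge nv/4,\qquad m\ge2v-3,\qquad\beta m\ge v-2. \tag{9}$$

The first two inequalities follow from $n,v\ge2$. For the third, note that $m/n=v-2+(n-1)/n$. Since $m\le n(n+1)c$, we also have $m/(3n^2c)\le(n+1)/(3n)\le(n-1)/n$.

The pair $(A,B)$ violates (4) only if at least $m$ other edges from $A$ end in $B$. Write $\mathrm e$ for Euler's number and $\eta=\mathrm e/100$. Using $ab\le zv$, $z\le c\le t$ and (9), the probability of this event is at most

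$$\binom{ad}m\Big(\frac bt\Big)^m
\le\Big(\frac{4\mathrm ezd}{nt}\Big)^m
\le\Big(\eta\,\frac zc\Big(\frac ct\Big)^\beta\Big)^m
\le\eta^m\Big(\frac zt\Big)^{\beta m}
\le\eta^{2v-3}\Big(\frac at\Big)^{a-1}\Big(\frac bt\Big)^{b-1}.$$

The number of such pairs with given sizes is at most
$$\frac{(2t)^{a-1}}{(a-1)!}\cdot\frac{t^{b-1}}{(b-1)!}.$$
Since $a^{a-1}/(a-1)!\le\mathrm e^a$, the edge is bad with probability at most

$$\sum_{a,b\ge1}2^{a-1}\mathrm e^{a+b}\eta^{2(a+b)-3}
=\frac{\mathrm e^2\eta}{(1-2\mathrm e\eta^2)(1-\mathrm e\eta^2)}<\frac14 .$$

Some outcome therefore has fewer than $td/2$ bad edges. When they are deleted, fewer than $t$ left vertices lose more than $d/2$ edges. Keeping $t$ of the other left vertices gives the required multigraph.

Rule (R) now yields

$$N_t\ge\frac{d+1}2\ge\frac n{800}\Big(\frac tc\Big)^{1-\beta}.$$

The final bound also holds for $t<c$, because $N_t\ge n$. Summing over $t$ and using $\sum_{t\le S}t^{1-\beta}\ge S^{2-\beta}/2$ proves the theorem. ∎

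## 4 Tightness of the Lower Bound

### 4.1 Tests with Subquadratic Sample Size

We need two auxiliary lemmas. The second is a form of the usual breadth-first search proof of the Moore bound.

**Lemma 3.** *Let $\Gamma_1,\dots,\Gamma_p$ be subsets of size $h$ of a finite set. Let $A$ contain each element of that set independently with probability $q\le1/h$. For every $z\ge0$,*

$$\mathbb P\big(A\text{ meets every }\Gamma_i\text{ and }|A|\le p+z\big)\ge(qh/2)^p\,\mathbb P(|A|\le z).$$

*Proof:* Each $\Gamma_i$ is met with probability $1-(1-q)^h\ge qh/2$. Increasing events in a product space are positively correlated [19], so all are met with probability at least $(qh/2)^p$.

To decide whether all are met, read through each $\Gamma_i$ until an element of $A$ is found. At most $p$ of the elements read belong to $A$. Given what was read, the unread elements still belong to $A$ independently with probability $q$. Thus at most $z$ of them do so with probability at least $\mathbb P(|A|\le z)$. ∎

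**Lemma 4.** *Let $P,L$ be positive integers, let $g\ge2$, and let $P\le m\le Pg^L$. A multigraph with at most $m$ vertices and at least $8gm$ edges has a vertex set $U$ with*

$$|U|\le4P(L+1),\qquad e(U)\ge|U|+P.$$

*Proof:* Repeatedly delete vertices of degree less than $4g$. At least $4gm\ge2P$ edges remain. If at most $P$ vertices remain, take them all.

Otherwise choose $P$ roots in the remaining multigraph, and let $B_i$ be the set of vertices within distance $i$ of a root. Since $m\le Pg^L$, some $i<L$ satisfies $|B_{i+1}|\le g|B_i|$. The set $B_{i+1}$ spans at least $2g|B_i|$ edges. Fewer than $g|B_i|$ of them belong to a breadth-first forest on $B_{i+1}$ grown from the roots.

Choose $2P$ of the other edges, and let $U$ be the union of the forest paths from their ends to the roots. Then $|U|\le4P(L+1)$. The set $U$ spans the $2P$ chosen edges and at least $|U|-P$ forest edges. ∎

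We also use a simple grouping. Suppose $ph$ edges at a vertex have multiplicities at most $p$. List them with parallel edges consecutive, and distribute them cyclically into $p$ groups. Each group then has $h$ distinct opposite ends. We call such groups *simple*.

**Theorem 5.** *Let $n\ge2$ and $c\le S$.*

1) *If $c>n$, then $M_c(n,S)\le300\,nS\,(S/c)^{1-\frac1{n+1}}$.*

2) *If $r\ge n$ and $\ell\ge1$ are integers with $100nr\ell\le c$, then*
$$M_c(n,S)\le10^4\,nS\,(S/r)^{1-\frac1n+\frac1{n^2\ell}}.$$

*Proof:* In each part we specify the sizes $N_s$ and show that no pattern is $c$-sparse.

*Part 1.* Put $p=n+1$, $h=\lceil96(S/c)^{1-1/p}\rceil$ and $N_s=2ph$. The total is within the stated bound. Suppose a pattern with $t$ left vertices is $c$-sparse. Applying (4) to $\min(c,t)$ left vertices and the whole right side gives $h\min(c,t)<t$. Hence $hc<t$.

Choose each left vertex independently with probability $q=c/(2t)$, obtaining a set $A$. Then

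$$\mathbb P(|A|\le c-p)\ge16^{-p}.$$

For $c\ge4p$, Markov's inequality gives probability at least $1/3$. For $c<4p$, use $\mathbb P(A=\emptyset)\ge4^{-qt}=2^{-c}$.

At each right vertex, form as many disjoint bundles of $ph$ edges as possible. There are at least $t$ bundles in all. Divide each bundle into $p$ simple groups, and call it *caught* if every group has an edge ending in $A$. By Lemma 3 and averaging, some $A$ with $|A|\le c$ catches $K$ bundles, where

$$K\ge t(qh/32)^p\ge(3/2)^pc\ge nc .$$

Let $B$ be the set of right vertices of these bundles. Then $e(A,B)\ge(n+1)K\ge n|B|+nc$, contradicting (4).

*Part 2.* Put $\gamma=1-\frac1n+\frac1{n^2\ell}$, $h=\lceil2048(2S/r)^\gamma\rceil$ and $N_s=2nh$. Again the total is within the stated bound. A $c$-sparse pattern would satisfy

$$e(U)<n|U|\qquad\text{whenever }1\le|U|\le c. \tag{10}$$

We will find a set violating (10). Most of its vertices will contribute $n-1$ edges to one of two small sets, and Lemma 4 will supply the remaining edges.

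*Assigning edges to vertices.* The pattern has $nh$ times as many edges as vertices. Take a minimal nonempty vertex set $V$ with $e(V)\ge nh|V|$, and work inside $V$. Its size $v$ satisfies $c<v\le2S$. By minimality, every $X\subseteq V$ meets at least $nh|X|$ edges. Hall's theorem therefore assigns $nh$ incident edges to each vertex, with no edge assigned twice. Divide the edges assigned to each vertex into $n$ simple groups. Call the $hv$ edges in the last groups *free*.

Put $\rho=v/r$ and $q=1/\rho$. A uniformly random set of $r+1$ vertices spans on average at least $n(r+1)qh$ edges. So (10) gives $qh<1$. Define

$$\omega=\tfrac12h\rho^{-1+1/n},\qquad\tau=\tfrac12(qh/2)^{n-1}.$$

Since $h\ge2048\rho^\gamma$, direct substitution gives

$$\omega\ge1024\rho^{1/(n^2\ell)},\qquad\tau h=\omega^n,\qquad\tau v=\tfrac r2\,\omega^{n-1}\rho^{1/n}\ge1. \tag{11}$$

*Choosing the small sets.* Say that a vertex is *tied* to $A\subseteq V$ if $|A|\le3r$ and each of its first $n-1$ groups has an opposite end in $A$. Let $A$ contain each vertex independently with probability $q$. By Lemma 3 with $z=2r$ and Markov's inequality, each vertex is tied to $A$ with probability at least $\tau$.

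Take $\lceil2/\tau\rceil$ independent copies of $A$. A vertex is tied to none of them with probability at most $\mathrm e^{-2}<1/4$. Fix an outcome in which at least half of the free edges have both ends tied to some copy, not necessarily the same one.

Assign each tied vertex to one copy to which it is tied. Cut the resulting classes into pieces of size at most $\lceil\tau v\rceil$. At most $\lceil2/\tau\rceil+1/\tau\le4/\tau$ pieces are needed. Hence there are two pieces, possibly equal, whose union $W$ spans at least $\tau^2hv/32$ free edges. Every vertex of $W$ is tied to one of two sets $A_1,A_2$, each of size at most $3r$.

*Finding the remaining edges.* Put

$$m=4\tau v,\qquad g=\omega^n/1024,\qquad P=6nr .$$

By (11), we have $|W|\le m$, and $W$ spans at least $8gm$ free edges. Also $g\ge\omega^{n/2}\ge2$ and $g\ge\rho^{1/(n\ell)}$. Therefore

$$1\le\frac mP=\frac{\omega^{n-1}\rho^{1/n}}{3n}\le g^{\ell+2}.$$

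Lemma 4 gives a set $U\subseteq W$ of size at most $24nr(\ell+3)\le96nr\ell$ that spans at least $|U|+6nr$ free edges.

Let $U'=U\cup A_1\cup A_2$, so that $|U'|\le100nr\ell\le c$. Each vertex of $U$ has $n-1$ assigned edges inside $U'$ that are not free, and all these edges are distinct. Consequently

$$e(U')\ge(n-1)|U|+|U|+6nr\ge n|U'|,$$

contradicting (10). ∎

**Corollary 2.** *Let $n\ge2$ and $1\le c\le S$, and put $Q=nS(S/c)^{1-1/n}$.*

1) *For fixed $n$ and $c$, as $S\to\infty$,*
$$M_c=\Omega\big(S^{2-\frac1n+\frac1{3n^2c}}\big),\qquad M_c=O\big(S^{2-\frac1n+\frac{200}c}\big).$$
*Thus $2-1/n$ is the infimum of the exponents achievable with fixed order, and no fixed order attains it.*

2) *If $c>n$ and $S\le2^{n^2}c$, then $Q/1600\le M_c\le600Q$.*

3) *Let $\lambda=\ln(\mathrm eS/c)$. If $c>n$ and $c\ge200\lambda$, then $Q/1600\le M_c\le10^7\lambda Q$.*

4) *Along any sequence of triples $(n,S,c)$, we have $M_c=O(nS)$ if and only if $c=\Omega(S)$.*

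*Proof:* All lower bounds follow from Theorem 4.

For 1), use Theorem 2 if $c\le n$, and Theorem 5, part 1, if $n<c<100n^2$. Otherwise use part 2 with $r=n$ and $\ell=\lfloor c/(100n^2)\rfloor\ge c/(200n^2)$.

The bound in part 1 of Theorem 5 equals $300Q(S/c)^{1/(n(n+1))}$. This proves 2), and also 3) when $\lambda\le n^2$. When $\lambda>n^2$, use part 2 with

$$\ell=\lceil\lambda/n^2\rceil,\qquad r=\lfloor cn/(200\lambda)\rfloor .$$

Then $r\ge n$, $100nr\ell\le c$, $c/r\le200\lambda$ and $(S/c)^{1/(n^2\ell)}\le\mathrm e$. The resulting bound is at most $10^4\cdot200\mathrm e\lambda Q<10^7\lambda Q$.

Finally, 4) follows from $(S/c)^{1/2}/1600\le M_c/(nS)\le3S/c$. ∎

### 4.2 Comparison with Existing Conditions

Table 1 evaluates Theorem 2 for $n=100$ and $S=10$. For these dimensions, Bako's condition takes 10000 samples and the condition of [2] takes 5455.

| Order $c$ | 1 | 2 | 3 | 5 |
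|---|---|---|---|---|
| Necessary number of samples | 5455 | 3435 | 2720 | 2187 |
| Sufficient number of samples | 5455 | 3500 | 2800 | 2300 |

*Table 1: Bounds on $M_c(100,10)$.*

The results show in what sense the count in [2] is tight.

1) Any saving within Definition 1 requires comparing different subsystems. For $n=2$ even pairs do not help, because the lower bound in Theorem 3 equals (3).

2) For $2\le c\le n$, the leading coefficient $(n-1)/2$ in (3) can be lowered to $\lfloor n/c\rfloor/2$ and no further. For any fixed order, the exponent of $S$ falls by less than $1/n$.

3) At $c=S$ the test may examine everything jointly, and the upper bound in Theorem 2 becomes $n(2S-1)$. This agrees with the doubling principle familiar from [8, 9, 10]. By Corollary 2, linear sample size is out of reach for tests of order $o(S)$.

## 5 Concluding remarks

The count of Mu, Chen, Cheng and Bai is the exact optimum for tests on one subsystem at a time. Tests on $c$ subsystems at a time need at least a constant multiple of $nS(S/c)^{1-1/n}$ samples, and the limiting exponent $2-1/n$ is sharp. We have not determined the exact exponent for each individual order $c>n$, and we do not claim that the logarithmic factor in Corollary 2 is necessary.

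The lower bounds concern unconstrained regressors and tests that accept almost all of them. They do not cover tests that use the outputs, or conditions that reject a set of positive measure, such as membership in a prescribed design. Regressors formed from lagged inputs and outputs would require a separate construction.
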